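\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\QQ{{\mathbb{Q}}}
\def\SP{\mathrm{SP}}

\title[The Strong No Show Paradox]{Topological aggregation\\ and the Strong No Show Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Strong No Show Paradox occurs when a player obtains her favorite outcome by abstaining and loses it by voting. We study continuous rules $X^k\to X$ on a compact connected polyhedron which avoid it for all large $k$. If these rules are unanimous, then $X$ is homotopy equivalent to a product, and on homotopy groups the first player dictates one factor and the last player the other. If one factor is contractible, the rules are homotopic to dictatorships. If instead the rules are anonymous and $\pi_1(X)$ is finite, they are homotopic to constants. The proof uses Miller's solution of the Sullivan conjecture. On spheres we find the possible degrees without assuming either axiom. We also show that on a punctured sphere of dimension at least two, with the spherical distance, continuous anonymous unanimous rules cannot avoid the ordinary No Show Paradox.
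\end{abstract}

\maketitle

\section*{Introduction}
This paper asks which continuous aggregation rules never punish a player for voting. We work in the model of \cite{Chi80}, where a rule for $k$ players is a continuous map $X^k\to X$. On a finite connected complex, anonymous and unanimous rules exist exactly when the complex is contractible \citep{Eckmann,CH,Weinberger}.

\cite{Cheze} brought abstention into this model. He proved that no family of continuous rules on the sphere $S^n$ satisfies his Participation Condition. This condition requires a \emph{strict} gain for every player whose favorite outcome is not already chosen. It therefore fails for dictatorships and for constant rules, although these rules never harm a voter. So his theorem leaves open when somebody is really better off abstaining. Its proof also depends on the antipodal map and on the distance of the sphere.\\

We study the most severe form of the paradox, in which a player loses her favorite outcome by voting for it. Avoiding it means that an outsider who agrees with the outcome does not change the outcome by joining. Ch\`eze notes this property as a consequence of his condition. It involves no distance, and we show that it has strong consequences by itself. Let $X$ be a compact connected polyhedron, and suppose that the property holds from some number of players onwards. Then, from that number onwards:
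\begin{itemize}
\item Continuous \emph{unanimous} rules are homotopic to the dictatorship of the first or of the last player, unless $X$ is homotopy equivalent to a product of two non-contractible spaces. In general, on homotopy groups, these two players dictate one factor each (Theorem \ref{Thm:una}).
\item Continuous \emph{anonymous} rules are homotopic to constants, provided that $\pi_1(X)$ is finite (Theorem \ref{Thm:ano}).
\item On a sphere, with neither axiom, continuous rules are homotopic to one of the two dictatorships or give degree zero to every player (Theorem \ref{Thm:sphere}).
\end{itemize}
As in Ch\`eze's model, a rule sees the ordered list of the votes cast, and not the names of the voters. Ch\`eze also points out that his proof breaks down when one point is deleted from $S^n$. For $n\geq2$ we show that, on this contractible domain, every continuous anonymous unanimous family still harms some voter, in the sense of the spherical distance (Theorem \ref{Thm:punct}).\\

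For finitely many candidates, the No Show Paradox goes back to \cite{FB}. \cite{Moulin} showed that it affects all Condorcet rules when there are at least four candidates and enough voters. The strong form was studied by \cite{Perez}, and its absence is called positive involvement. For real numbers, a closely related requirement is the self-identity property of \cite{YR}.

Homotopies to dictatorships were first obtained by \cite{Chi82}, on spheres, from the Pareto condition and a positive association condition. \cite{Koshevoy} and \cite{Bary} refined this analysis. Baryshnikov also built a Pareto rule which is dictatorial in homology but cannot be deformed to a dictatorship through Pareto rules. Our results use no Pareto condition and are not confined to spheres. The alternative between dictatorial and constant rules recalls the theorem of \cite{Wilson}.

Two of our tools are borrowed. Passing identities to homotopy groups and deducing divisibility is the method of \cite{Eckmann}; see also \cite{Taylor}. The way in which we apply the theorem of \cite{Miller} is due to \cite{Zab}.\\

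Section 1 defines the paradox. Sections 2 and 3 treat unanimous and anonymous rules, and Section 4 returns to the sphere. The topological results that we quote are stated in an appendix, where they are labelled $(P_1)$ to $(P_5)$.

\section{The Strong No Show Paradox}
Fix an integer $k_0\geq2$. A \emph{family} of rules on $X$ is a sequence of maps $f^{(k)}:X^k\to X$, $k\geq k_0$. It is \emph{unanimous} if $f^{(k)}(x,\ldots,x)=x$ for all $k$ and $x$. It is \emph{anonymous} if each $f^{(k)}$ is invariant under permutations of its arguments. The vote of a player is understood to be her unique favorite outcome.

\begin{Def}
A family satisfies the \emph{Outsider Condition} if, for all $k\geq k_0$, all $x=(x_1,\ldots,x_k)\in X^k$ and all $1\leq i\leq k+1$,
$$f^{(k+1)}\big(x_1,\ldots,x_{i-1},f^{(k)}(x),x_i,\ldots,x_k\big)=f^{(k)}(x).$$
A failure of this equality is a \emph{Strong No Show Paradox}.
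\end{Def}

When the equality fails, the $i$-th player strictly prefers to abstain, however she ranks the outcomes other than her favorite. When the condition holds, any number of copies of the outcome can be inserted, in any positions, without changing it. Since $k_0$ is arbitrary, our theorems apply to the tail of any family which has the paradox for only finitely many $k$.

Constant families satisfy the condition, and so does the arithmetic mean on a convex set. Two other examples are the \emph{first dictatorship} $f^{(k)}(x)=x_1$ and the \emph{last dictatorship} $f^{(k)}(x)=x_k$. On a product $A\times B$ they can be combined into the unanimous family
\begin{equation}\label{eq:split}
\big((a_1,b_1),\ldots,(a_k,b_k)\big)\longmapsto(a_1,b_k),
\end{equation}
which satisfies the condition as well.

Given a base point $o\in X$, the $r$-th \emph{partial map} of $f^{(k)}$ is the map $x\mapsto f^{(k)}(o,\ldots,o,x,o,\ldots,o)$, with $x$ in position $r$.

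\section{Unanimous rules}
On homotopy groups, (\ref{eq:split}) turns out to be the only unanimous example.

\begin{Thm}\label{Thm:una}
Let $X$ be a compact connected polyhedron, and let $(f^{(k)})_{k\geq k_0}$ be a continuous unanimous family satisfying the Outsider Condition. There is a homotopy equivalence $X\to A\times B$ such that, for every $k\geq k_0$:
\begin{enumerate}
\item on each group $\pi_q(X)=\pi_q(A)\times\pi_q(B)$, the rule $f^{(k)}$ induces the map {\rm(\ref{eq:split})};
\item if $B$ (respectively $A$) is contractible, then $f^{(k)}$ is homotopic, through unanimous rules, to the first (respectively last) dictatorship.
\end{enumerate}
\end{Thm}

One factor is necessarily contractible when $X$ is, for example, a sphere, a real or complex projective space, or a closed surface other than the torus. We do not claim that the intermediate rules of the homotopy satisfy the Outsider Condition.\\

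We begin with group theory. Let $G$ be a group, not necessarily abelian. In the next three lemmas, $\varphi^{(k)}:G^k\to G$, $k\geq k_0$, is a unanimous family of \emph{homomorphisms} satisfying the Outsider Condition. Write $P^k_r:G\to G$ for its partial maps at the base point $1$. The images of $P^k_r$ and $P^k_s$ commute when $r\neq s$, and
$$\varphi^{(k)}(g_1,\ldots,g_k)=P^k_1(g_1)\cdots P^k_k(g_k),\qquad P^k_1(g)\cdots P^k_k(g)=g.$$
We also use the two endomorphisms
$$\alpha_k(g)=P^k_1(g),\qquad \beta_k(g)=\varphi^{(k)}(1,g,\ldots,g)=\alpha_k(g)^{-1}g.$$
They commute, since $\alpha_k\beta_k(g)=\alpha_k(\alpha_k(g))^{-1}\alpha_k(g)=\beta_k\alpha_k(g)$.

\begin{Def}
An element $v\in G$ is \emph{$k$-balanced} if $P^k_1(v)=\cdots=P^k_k(v)$. It is \emph{balanced} if it is $k$-balanced for some $k\geq k_0$.
\end{Def}

\begin{Lem}\label{lem:bal}
A $k$-balanced element is central. For every $l\geq k$, it is $l$-balanced and it is an $l$-th power.
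\end{Lem}

\begin{proof}
Let $w$ be the common value of the $P^k_r(v)$. Unanimity gives $v=w^k$. As $w$ lies in the images of both $P^k_1$ and $P^k_2$, it commutes with the image of every $P^k_r$. These images generate $G$, so $w$ and $v$ are central.

Every $k$-tuple with one entry $v$ and all other entries $1$ has outcome $w$. Inserting this outcome gives
$$P^{k+1}_i(w)\,P^{k+1}_j(v)=w\qquad\text{for all } i\neq j.$$
Given $j$ and $j'$, we can choose $i$ different from both, because $k+1\geq3$. Hence $P^{k+1}_j(v)=P^{k+1}_{j'}(v)$. So $v$ is $(k+1)$-balanced, and we conclude by induction.
\end{proof}

Inserting two outsiders produces many balanced elements.

\begin{Lem}\label{lem:middle}
For all $g\in G$ and $k\geq k_0$, the element $\alpha_k\beta_k(g)$ and the elements $P^k_r(g)$ with $1<r<k$ are balanced.
\end{Lem}

\begin{proof}
Write $Q_i=P^{k+2}_i$. Let $1\leq r\leq k$, and consider the $k$-tuple with $g$ in position $r$ and $1$ elsewhere. Its outcome is $m=P^k_r(g)$. Inserting two copies of $m$ before $g$ gives
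$$Q_i(m)\,Q_{i'}(m)\,Q_{r+2}(g)=m\qquad\text{for all distinct } i,i'\leq r+1.$$
If $r\geq2$ there are at least three such positions. Comparing two of these equations with the same $i'$, we obtain
\begin{equation}\label{eq:left}
Q_1(m)=\cdots=Q_{r+1}(m)\qquad\text{if } r\geq2.
\end{equation}
Inserting both copies after $g$ gives in the same way
\begin{equation}\label{eq:right}
Q_{r+1}(m)=\cdots=Q_{k+2}(m)\qquad\text{if } r\leq k-1.
\end{equation}
Thus $m$ is $(k+2)$-balanced when $1<r<k$.

Now let $v=\alpha_k\beta_k(g)=\beta_k\alpha_k(g)$. Since $v$ is in the image of $P^k_1$, (\ref{eq:right}) gives $Q_2(v)=\cdots=Q_{k+2}(v)$. Since $v$ is in the image of $\beta_k$, it is a product of elements of the images of $P^k_2,\ldots,P^k_k$. So (\ref{eq:left}) gives $Q_1(v)=Q_2(v)$.
\end{proof}

\begin{Lem}\label{lem:split}
Suppose that $1$ is the only balanced element. Then $\alpha=\alpha_k$ and $\beta=\beta_k$ do not depend on $k$. They are the projections of a decomposition $G=\alpha(G)\times\beta(G)$, and $\varphi^{(k)}(g_1,\ldots,g_k)=\alpha(g_1)\beta(g_k)$.
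\end{Lem}

\begin{proof}
By Lemma \ref{lem:middle}, $P^k_r$ is trivial for $1<r<k$, so $\beta_k=P^k_k$. Also, $\alpha_k\beta_k=\beta_k\alpha_k$ is trivial. Applying $\alpha_k$ and $\beta_k$ to $g=\alpha_k(g)\beta_k(g)$ shows that both maps are idempotent. Their images commute, generate $G$ and meet trivially, which gives the decomposition. Finally, insert the outcome of $(g,1,\ldots,1)\in G^k$ in position $2$. As $P^{k+1}_2$ is trivial, we get $\alpha_{k+1}(g)=\alpha_k(g)$, and hence also $\beta_{k+1}=\beta_k$.
\end{proof}

We return to the family of Theorem \ref{Thm:una}. By unanimity the rules preserve a base point $o$. For each $q\geq1$ they induce homomorphisms $\pi_q(X)^k\to\pi_q(X)$, which by functoriality are unanimous and satisfy the Outsider Condition. We write these groups multiplicatively. They need not be finitely generated, so divisibility alone does not exclude balanced elements.

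\begin{Lem}\label{lem:nobal}
For every $q\geq1$, the only balanced element of $\pi_q(X)$ is $1$.
\end{Lem}

\begin{proof}
Fix $k\geq k_0$. The map
$$X\to X,\qquad x\mapsto f^{(k)}\big(f^{(k)}(o,x,\ldots,x),o,\ldots,o\big)$$
induces $e=\alpha_k\beta_k$ on each homotopy group. Let $E$ be the telescope of this map. By $(P_2)$ and Lemma \ref{lem:middle}, every element of $\pi_q(E)$ is represented, at every sufficiently late stage, by a balanced element of $\pi_q(X)$.

Balanced elements are central, so $\pi_1(E)$ is abelian. By Lemma \ref{lem:bal}, the Hurewicz image of a balanced element is divisible by all large integers. It is therefore zero in the finitely generated group $H_q(X;\ZZ)$. So all Hurewicz maps of $E$ vanish, and by $(P_1)$ all homotopy groups of $E$ are trivial. This means that for each $v\in\pi_q(X)$ there is an $N$ with $e^N(v)=1$.

Suppose now that $v$ is $k$-balanced, and put $w=\alpha_k(v)$. Then $v=w^k$, $\beta_k(v)=w^{k-1}$ and $\alpha_k(w)^k=w$. It follows that
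$$e(v)^{k^2}=\alpha_k(w)^{k^2(k-1)}=v^{k-1}.$$
By induction, $e^N(v)^{k^{2N}}=v^{(k-1)^N}$ for all $N$. So the order of $v$ divides a power of $k-1$. But $v$ is also $(k+1)$-balanced, and the same argument shows that its order divides a power of $k$. Hence $v=1$.
\end{proof}

Two maps which agree on homotopy groups need not be homotopic. The next lemma uses the Outsider Condition once more to close this gap. It does not assume unanimity.

\begin{Lem}\label{lem:swap}
Let a continuous family on a compact connected polyhedron $X$ satisfy the Outsider Condition, and let $k\geq k_0$. Suppose that, on all homotopy groups, the first partial map of $f^{(k+1)}$ is an isomorphism and the other partial maps are trivial. Then $f^{(k)}$ is homotopic to the first dictatorship. If $f^{(k)}$ is unanimous, the homotopy can be taken through unanimous rules.
\end{Lem}

\begin{proof}
Define a self-map of $X\times X\times X^{k-1}$ by
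$$\Psi(y,y',z)=\big(f^{(k+1)}(y,y',z),\,f^{(k+1)}(y',y,z),\,z\big).$$
On homotopy groups, $\Psi$ is the product of two copies of the first partial map and of the identity of $X^{k-1}$. So $\Psi$ is a homotopy equivalence.

For $x=(x_1,z)\in X^k$ put $m=f^{(k)}(x)$, and define
$$U(x)=(m,x_1,z),\qquad V(x)=(x_1,m,z).$$
The Outsider Condition for $i=1$ and $i=2$ gives
$$\Psi(U(x))=(m,m,z)=\Psi(V(x)).$$
Hence $U$ and $V$ are homotopic, and so are their first coordinates $f^{(k)}(x)$ and $x_1$. If $f^{(k)}$ is unanimous, then $U=V$ on the diagonal of $X^k$. By $(P_1)$ the homotopy can be chosen constant there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:una}]
By Lemma \ref{lem:nobal}, Lemma \ref{lem:split} applies to every $\pi_q(X)$. Let $A$ and $B$ be the telescopes of the first and of the last partial map of $f^{(k_0)}$. These maps induce the idempotents $\alpha$ and $\beta$. By $(P_2)$ we can identify $\pi_q(A)$ with $\alpha(\pi_q(X))$ and $\pi_q(B)$ with $\beta(\pi_q(X))$, in such a way that the inclusions $X\to A$ and $X\to B$ induce $\alpha$ and $\beta$. Thus $X\to A\times B$ is an isomorphism on all homotopy groups, hence a homotopy equivalence, and (1) holds.

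If $B$ is contractible, Lemma \ref{lem:swap} gives (2). If $A$ is contractible, we apply that lemma after reversing the order of the players.
\end{proof}

When $X$ is a closed manifold, the theorem has a concrete meaning: whatever the other votes, the first and the last player can together obtain any outcome. Indeed, by (1) the map $y\mapsto f^{(k)}(y,x_2,\ldots,x_{k-1},y)$ is a homotopy equivalence. It has degree one modulo $2$, so it is onto. In case (2) one player can do this alone.

For products, (1) cannot be improved to a homotopy. View $S^3$ as the group of unit quaternions, and consider on $S^3\times S^3$ the rules
$$\big((a_1,b_1),\ldots,(a_k,b_k)\big)\longmapsto\Big(a_1\Big[\,b_1b_k^{-1},\ \prod_{j=2}^k(b_jb_k^{-1})\Big],\ b_k\Big),$$
where brackets denote the commutator. They are unanimous. An outsider in the first position makes the commutator trivial, and an outsider in any other position leaves it unchanged, so the Outsider Condition holds. For $k\geq3$ and $a_1=b_3=\cdots=b_k=1$, the first coordinate is $[b_1,b_2]$, which is not null-homotopic \citep{Samelson}. So these rules are not homotopic to (\ref{eq:split}).

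\section{Anonymous rules}
We now drop unanimity and ask instead that all players be treated equally.

\begin{Thm}\label{Thm:ano}
Let $X$ be a compact connected polyhedron with finite fundamental group, and let $(f^{(k)})_{k\geq k_0}$ be a continuous anonymous family satisfying the Outsider Condition. Then every $f^{(k)}$ is homotopic, through anonymous rules, to a constant rule.
\end{Thm}

The idea is to glue all the rules into a single map. Let $\SP^k$ be the quotient of $X^k$ by the symmetric group. We write its points as formal sums $x_1+\cdots+x_k$. By anonymity, $f^{(k)}$ defines a continuous map $g_k:\SP^k\to X$. Consider
$$\sigma:\SP^k\to\SP^{k+1},\qquad \sigma(s)=s+g_k(s).$$
The Outsider Condition says that $g_{k+1}\circ\sigma=g_k$. Hence $\sigma^l(s)=s+l\,g_k(s)$ for all $l\geq1$. Moreover, if $T$ is the telescope of
$$\SP^{k_0}\xrightarrow{\ \sigma\ }\SP^{k_0+1}\xrightarrow{\ \sigma\ }\cdots,$$
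there is a continuous map $g:T\to X$ whose restriction to each $\SP^k$ is $g_k$.

\begin{Lem}\label{lem:tel}
The group $\pi_1(T)$ is a torsion abelian group, and it acts trivially on all the groups $\pi_q(T)$. Furthermore, $\pi_q(T)$ is trivial for $q>\dim X$.
\end{Lem}

\begin{proof}
Choose $s_{k_0}\in\SP^{k_0}$, and take as base points $o=g_{k_0}(s_{k_0})$ in $X$ and $s_k=s_{k_0}+(k-k_0)o$ in $\SP^k$. They are preserved by $\sigma$, by $g_k$, and by the maps
$$j:\SP^k\to\SP^{k+1},\ \ j(s)=s+o,\qquad t_{k+1}:X\to\SP^{k+1},\ \ t_{k+1}(x)=s_k+x.$$
By $(P_3)$, each $\pi_1(\SP^k)$ is a finite abelian group. So their direct limit $\pi_1(T)$ is a torsion abelian group. We may assume $\dim X\geq1$.

Let $q\geq2$, $u\in\pi_q(\SP^k)$ and $\gamma=(g_k)_*u\in\pi_q(X)$. The map $\sigma^l$ is the composite of $(\mathrm{id},g_k,\ldots,g_k):\SP^k\to\SP^k\times X^l$ with the addition $\mu:\SP^k\times X^l\to\SP^{k+l}$. The restriction of $\mu$ to the first factor is $j^l$. Its restriction to each copy of $X$ is $t_{k+l}=j^{l-1}\circ t_{k+1}$. In additive notation we get
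\begin{equation}\label{eq:sigma}
\sigma^l_*u=j^l_*u+l\,(t_{k+l})_*\gamma.
\end{equation}
If $q>\dim X$, then by $(P_3)$ the direct limit of the groups $\pi_q(\SP^k)$ along $j$ is $H_q(X;\ZZ)=0$. So both terms on the right of (\ref{eq:sigma}) vanish for large $l$, and $\pi_q(T)=0$.

For the action, take $l=2$. By $(P_3)$, every $c\in\pi_1(\SP^{k+2})$ lies in the image of $(t_{k+2})_*$. So $c$ comes, through $\mu$, from a loop in whichever copy of $X$ we choose. In a product, a loop in one factor acts trivially on the homotopy groups of the other factors. Hence $c$ fixes both terms on the right of (\ref{eq:sigma}), and so it fixes $\sigma^2_*u$. Passing to the limit, $\pi_1(T)$ acts trivially on $\pi_q(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:ano}]
By Lemma \ref{lem:tel} and $(P_5)$, $T$ has a rationalization $T\to T_\QQ$, and $T_\QQ$ is simply connected. The homotopy fiber $F$ of this map is therefore connected. Each $\pi_q(F)$ is an extension of two torsion abelian groups, namely the kernel of $\pi_q(T)\to\pi_q(T)\otimes\QQ$ and the cokernel of the same map in degree $q+1$. So $\pi_q(F)$ is locally finite, and it is trivial for $q>\dim X$.

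By $(P_4)$, the map $g$ factors up to homotopy through a map $T_\QQ\to X$. This map lifts to the universal cover $\widetilde X$, which is a compact polyhedron because $\pi_1(X)$ is finite. Thus $g_k$ is homotopic to a composite
$$\SP^k\longrightarrow T_\QQ\longrightarrow\widetilde X\longrightarrow X.$$
Since $\SP^k$ is a compact polyhedron, $(P_5)$ shows that $g_k$ is null-homotopic. Composing a null-homotopy with $X^k\to\SP^k$ gives a homotopy through anonymous rules.
\end{proof}

Neither anonymity nor the hypothesis on $\pi_1(X)$ can be omitted. For a topological group $\Gamma$, the rules
$$\big((u_1,y_1),\ldots,(u_k,y_k)\big)\longmapsto(1,\,u_1u_2\cdots u_k)$$
on $\Gamma\times\Gamma$ satisfy the Outsider Condition. For $\Gamma=S^1$ they are anonymous, and for $\Gamma=S^3$ the space is simply connected. In both cases no partial map is null-homotopic.

A similar construction explains why Miller's theorem appears. Let $Y$ be a simply connected compact polyhedron. The infinite symmetric product of $(\RR P^2,o)$ is homotopy equivalent to $\RR P^\infty$. Any map $h$ from it to $Y$ gives anonymous rules $(o,h(u_1+\cdots+u_k))$ on $\RR P^2\times Y$, and these satisfy the Outsider Condition. So Theorem \ref{Thm:ano} contains the following consequence of the Sullivan conjecture: every map $\RR P^\infty\to Y$ is null-homotopic on every finite subcomplex.

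\section{The sphere and the punctured sphere}
On the sphere, as in \citep{Cheze}, we can do without both axioms.

\begin{Thm}\label{Thm:sphere}
Let $n\geq1$, and let $(f^{(k)})_{k\geq k_0}$ be a continuous family on $S^n$ satisfying the Outsider Condition. Exactly one of the following holds:
\begin{enumerate}
\item every $f^{(k)}$ is homotopic to the first dictatorship;
\item every $f^{(k)}$ is homotopic to the last dictatorship;
\item all partial maps have degree zero, and for every $k\geq k_0$ there is an $x\in S^n$ with $f^{(k)}(x,\ldots,x)=-x$.
\end{enumerate}
\end{Thm}

\begin{proof}
On $H_n$, the rule $f^{(k)}$ induces $(z_1,\ldots,z_k)\mapsto\sum_r d^k_rz_r$, where $d^k_r$ is the degree of its $r$-th partial map. These degrees show that the three cases are exclusive. Put $\Sigma_k=\sum_rd^k_r$. If an outsider is inserted in position $i$, and $j$ is the new position of the $r$-th player, then
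\begin{equation}\label{eq:deg}
d^{k+1}_j+d^{k+1}_id^k_r=d^k_r.
\end{equation}
Summing over $r$ gives
\begin{equation}\label{eq:sum}
1-\Sigma_{k+1}=(1-d^{k+1}_i)(1-\Sigma_k)\qquad\text{for all } i.
\end{equation}

Suppose that $\Sigma_{k_0}=1$. Then $\Sigma_k=1$ for all $k$, so the induced homomorphisms $\ZZ^k\to\ZZ$ form a unanimous family. By Lemma \ref{lem:bal}, its only balanced element is $0$. By Lemma \ref{lem:split}, the degrees are $(1,0,\ldots,0)$ for all $k$, or $(0,\ldots,0,1)$ for all $k$. A self-map of $S^n$ is determined up to homotopy by its degree. So Lemma \ref{lem:swap}, with the order of the players reversed if necessary, gives (1) or (2).

Suppose that $\Sigma_{k_0}\neq1$. Whenever $\Sigma_k\neq1$, (\ref{eq:sum}) shows that the $d^{k+1}_i$ have a common value $\delta_{k+1}$, and then $\Sigma_{k+1}=(k+1)\delta_{k+1}\neq1$. So for all $k>k_0$, equation (\ref{eq:deg}) reads
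$$(1+\delta_k)(1-\delta_{k+1})=1.$$
For $k\geq k_0+2$, both $1+\delta_k$ and $1-\delta_k$ are therefore $\pm1$, which forces $\delta_k=0$. By (\ref{eq:deg}) the degrees vanish for the two remaining values of $k$ as well. The map $x\mapsto f^{(k)}(x,\ldots,x)$ then has degree zero. It must send some $x$ to $-x$, since otherwise it would be homotopic to the identity along shortest arcs.
\end{proof}

In case (3) the rules are null-homotopic if $n=1$, and also, by Theorem \ref{Thm:ano}, if they are anonymous. We do not know whether this holds in general.\\

Now delete a point $p$ from $S^n$. The arithmetic mean in stereographic coordinates is continuous, anonymous and unanimous, and it satisfies the Outsider Condition. So the strong paradox disappears. The ordinary one remains, even if a whole cap is deleted. Let $d(x,y)=\arccos(x\cdot y)$.

\begin{Thm}\label{Thm:punct}
Let $n\geq2$, $0\leq\rho<\pi/3$ and $D=\{x\in S^n: d(x,p)>\rho\}$. Let $f^{(k)}:D^k\to S^n$, $k\geq k_0$, be continuous, anonymous and unanimous. Then some player strictly gains by abstaining: there are $k\geq k_0$, $x\in D^k$ and $y\in D$ with
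$$d\big(f^{(k+1)}(x,y),y\big)>d\big(f^{(k)}(x),y\big).$$
\end{Thm}

\begin{proof}
Suppose that nobody gains by abstaining. For $x,y\in D$, let $h(x,y)=h(y,x)$ be the outcome when $k_0$ players vote $x$ and $k_0$ players vote $y$. Start from either group alone, and add the members of the other group one at a time. This gives
\begin{equation}\label{eq:lens}
h(x,y)\cdot x\geq x\cdot y,\qquad h(x,y)\cdot y\geq x\cdot y.
\end{equation}
Choose $R$ with $1/2<R<\cos\rho$, and a unit vector $u$ orthogonal to $p$. Let $C$ be the closed ball of radius $R$ about $0$ in $u^\perp$. For $c\in C$ put $t=\sqrt{1-|c|^2}$. The points $c\pm tu$ lie in $D$, because their scalar product with $p$ is at most $R$. Write
$$h(c+tu,\,c-tu)=w(c)+\tau(c)u,\qquad w(c)\in u^\perp.$$
Then (\ref{eq:lens}) becomes
\begin{equation}\label{eq:w}
w(c)\cdot c-|\tau(c)|\,t\geq2|c|^2-1.
\end{equation}

Apply Brouwer's theorem to the map which sends $c$ to the point of $C$ nearest to $-w(c)$. At a fixed point $c$, either $w(c)=-c$, or $|c|=R$ and $w(c)=-\lambda c$ with $\lambda>1$. In the second case write $R=\cos\theta$ and $|w(c)|=\cos\psi$, with $0\leq\psi<\theta<\pi/2$. The left side of (\ref{eq:w}) is $-\cos(\theta-\psi)\leq-R$. So $2R^2-1\leq-R$, which contradicts $R>1/2$. Therefore $w(c)=-c$ and $|\tau(c)|=t$. The left side of (\ref{eq:w}) is now $-1$, so $c=0$ and $w(0)=0$.

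We have shown that $h(u,-u)=\pm u$ for every $u\in S^n\cap p^\perp$. The function $u\mapsto h(u,-u)\cdot u$ is thus continuous with values $\pm1$, and it is odd because $h$ is symmetric. This is impossible, since $S^n\cap p^\perp$ is connected for $n\geq2$.
\end{proof}

On an open hemisphere, the normalized sum of the votes never harms a voter. The range $\pi/3\leq\rho<\pi/2$ is not settled here.

\section*{Appendix: Tools from homotopy theory}
All spaces below are connected and have the homotopy type of CW complexes. For $(P_1)$ and $(P_2)$ see \citep{Hatcher}.\\

$(P_1)$ If $\pi_1(E)$ is abelian, the Hurewicz map is injective on the first nontrivial homotopy group of $E$. A map which induces isomorphisms on all homotopy groups is a homotopy equivalence.

Let $\Psi$ be a homotopy equivalence, and let $U,V$ be maps on a compact polyhedron $K$ which agree on a subpolyhedron $L$ and satisfy $\Psi U=\Psi V$. Then $U$ and $V$ are homotopic relative to $L$. Indeed, they define a map on $(K\times\{0,1\})\cup(L\times[0,1])$ whose composite with $\Psi$ extends to $K\times[0,1]$. By the homotopy extension property, the map itself extends.\\

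$(P_2)$ The \emph{telescope} of a sequence $Y_0\to Y_1\to\cdots$ is the union of the mapping cylinders, glued end to end. Its $q$-th homotopy group is the direct limit of the groups $\pi_q(Y_i)$. The telescope of a self-map is that of the sequence in which this map is repeated.\\

$(P_3)$ Let $X$ be a compact connected polyhedron. Its symmetric products $\SP^k$ are compact polyhedra. For $k\geq2$ and $s\in\SP^{k-1}$, the map $x\mapsto s+x$ identifies $\pi_1(\SP^k)$ with the abelianization of $\pi_1(X)$ \citep{Smith}. For $q\geq1$, the direct limit of the groups $\pi_q(\SP^k)$ along the maps $s\mapsto s+o$ is $H_q(X;\ZZ)$ \citep{DT}.\\

$(P_4)$ Let $Y$ be a finite-dimensional CW complex. Let $E\to B$ be a map whose homotopy fiber $F$ is connected and has only finitely many nontrivial homotopy groups, all locally finite. Then every map $E\to Y$ factors through $B$ up to homotopy.

We recall how this follows from published results. Call $F$ \emph{negligible} if the space $\mathrm{Map}_*(F,Y)$ of based maps is weakly contractible. By \citet[Theorem A]{Miller}, $K(\pi,1)$ is negligible for every locally finite group $\pi$. Zabrodsky's lemma \citep[Section 3]{Dwyer} says that if the fiber of $E\to B$ is negligible, then $\mathrm{Map}_*(B,Y)\to\mathrm{Map}_*(E,Y)$ is a weak equivalence. Applied to path fibrations, it shows that $K(\pi,q)$ is negligible for every torsion abelian $\pi$ and every $q\geq1$. Applied to the finite Postnikov tower of $F$, it shows that $F$ is negligible. One more application gives $(P_4)$.\\

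$(P_5)$ If $\pi_1(T)$ is abelian and acts trivially on all homotopy groups, there is a rationalization $T\to T_\QQ$, which induces $\pi_q(T)\to\pi_q(T)\otimes\QQ$ for every $q$. If $K$ and $Y$ are compact polyhedra, and $T_\QQ$ and $Y$ are simply connected, then every composite $K\to T_\QQ\to Y$ is null-homotopic.

Indeed, $T_\QQ$ has trivial reduced homology modulo every prime, so every map from $T_\QQ$ to the profinite completion $\widehat Y$ is null-homotopic. On the other hand, the map $[K,Y]\to[K,\widehat Y]$ between sets of homotopy classes is injective. See \citep{Sullivan} or \citep[Chapter 13]{MP}.

\end{document}
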